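# Fairness Regularizers and the Bayes-Optimal Frontier: Fisher Consistency, Calibration and the Price of Adversarial Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair classifiers are often trained by penalizing a discrepancy between the score distributions of two groups and then thresholding the fitted score. We ask which regularizers are consistent, in the sense that every threshold of the population solution gives the most accurate classifier with its demographic-parity gap. Our necessary conditions assume neither convexity nor smoothness of the regularizer. In the attribute-blind setting, a family of moment-matching conditions can be enforced by a consistent regularizer if and only if it reduces to one condition: zero covariance between the attribute and a margin in which the loss is convex. In the attribute-aware setting, a consistent regularizer must ignore mass common to both groups. Total variation is the only consistent $f$-divergence, and for the logistic and squared losses $W_1$ is the only consistent Wasserstein distance. We also prove calibration inequalities that are uniform in the regularization strength. Finally, attribute-aware adversarial debiasing with cross-entropy, solved to global optimality, can have an error rate up to $3-2\sqrt2\approx17.2\%$ above the frontier, and this constant is exact.

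## 1 Introduction

A classifier used in lending or hiring is commonly judged by its error and by the gap between its acceptance rates in two demographic groups. For each value of the gap there is a least attainable error. The classifiers on this *frontier* are known explicitly in terms of the data distribution (Menon and Williamson, 2018; Zeng et al., 2024).

Training procedures approach the frontier indirectly. They fit a score $S$ by minimizing
$$J(S)=\mathcal R_L(S)+\lambda\,\Omega(\nu_0,\nu_1),\tag{1}$$
where $\mathcal R_L$ is a surrogate risk and $\nu_a$ is the law of the score in group $a$. They then threshold $S$ and adjust $\lambda$ until the gap is acceptable.

Two kinds of regularizer are in use. The first is the expectation of a fixed loss, such as the covariance of Zafar et al. (2019). Song et al. (2026) characterized Fisher consistency for this kind and proved a calibration inequality. The second compares whole distributions, through an adversary (Louppe et al., 2017; Zhang et al., 2018), maximal correlation (Mary et al., 2019), maximum mean discrepancy (MMD; Prost et al., 2019) or a Wasserstein distance (Jiang et al., 2019). Such objectives do not decompose over individuals, so the pointwise theory does not cover them.

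The closest results concern exact independence of score and attribute under squared loss. Thresholding the best independent score is optimal when the attribute is observed (Gaucher et al., 2023) and can fail when it is not (Divol and Gaucher, 2024). For finite $\lambda$, Generali Lince et al. (2026) describe the minimizers under $W_2$ and total variation penalties. Other work studies how regularizers change predictions (Finocchiaro, 2023; Lei et al., 2024), or shows that a small surrogate gap need not mean a small true gap (Lohaus et al., 2020). We address three questions about the trade-off itself.

- **Q1 (Fisher Consistency).** For which $\Omega$ do the minimizers of (1) give classifiers on the frontier?
- **Q2 (Calibration).** Does the excess value of (1) bound the distance to the frontier?
- **Q3 (Price of Inconsistency).** How much accuracy can a standard inconsistent method lose?

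The contributions are the following.

- **A characterization in the attribute-blind setting.** The only moment-matching condition that a consistent regularizer can enforce is zero covariance with a margin in which the loss is convex (Theorem 3). Convexity of the loss, usually adopted for computation, is thus forced by consistency.
- **An invariance principle in both settings.** A consistent regularizer is unchanged when mass shared by the two groups is moved (Theorem 4). This excludes most dependence measures in use.
- **Uniform calibration inequalities** for covariance, $W_1$, energy and Kolmogorov–Smirnov penalties (Theorem 5).
- **The exact worst case of attribute-aware adversarial debiasing** at the usual threshold $1/2$ (Theorem 8).

For the logistic and squared losses, the results give the following answer to Q1.

| Regularizer | Consistent if aware | Consistent if blind |
|---|---|---|
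| Covariance with a margin in which the loss is convex | yes | yes |
| $W_1$, energy distance, Kolmogorov–Smirnov, total variation | yes | no |
| Squared Gaussian MMD, at any bandwidth | no | no |
| Cross-entropy adversary, and every $f$-divergence except total variation | no | no |
| Maximal correlation; $W_p$ with $1<p<\infty$ | no | no |

## 2 Preliminaries

### 2.1 Cost-Sensitive Classification and the Frontier

Let $X$ be the features, $Y\in\{0,1\}$ the label and $A\in\{0,1\}$ the sensitive attribute. The proportions $\pi_a=\mathbb P(A=a)>0$ are fixed. Put
$$\eta=\mathbb P(Y=1\mid X),\qquad \beta=\frac{\mathbb P(A=1\mid X)-\pi_1}{\pi_0\pi_1}.$$
The *attribute-blind* setting allows every distribution with these proportions. Hence $(\eta,\beta)$ can have any law on $[0,1]\times[-1/\pi_0,1/\pi_1]$ with $\mathbb E\beta=0$. The *attribute-aware* setting is the special case in which $A$ is a function of $X$.

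Classifiers and scores are arbitrary measurable functions of $X$ and independent noise. The noise can be made a coordinate of $X$, so all counterexamples also apply to deterministic scores.

A classifier $h$ has cost-sensitive risk and demographic-parity gap
$$\mathcal R_c(h)=\mathbb E[(1-c)\eta(1-h)+c(1-\eta)h],\qquad \mathrm{MD}(h)=\mathbb E[h\mid A=1]-\mathbb E[h\mid A=0]=\mathbb E[\beta h].$$
Its error rate is $2\mathcal R_{1/2}(h)$. Its *frontier regret* is
$$\mathrm{Reg}_c(h)=\mathcal R_c(h)-\min\{\mathcal R_c(h'):\mathrm{MD}(h')=\mathrm{MD}(h)\}.$$
This is the accuracy lost with no change in the gap.

### 2.2 Surrogate Losses

We express scores on the probability scale, with values in an interval $T=[s_-,s_+]\subseteq[0,1]$ whose interior $T^\circ$ is nonempty. Write $[\eta]$ for the point of $T$ nearest to $\eta$. The surrogate is a strictly proper loss
$$L(1,s)=\int_s^{s_+}(1-c)w(c)\,dc,\qquad L(0,s)=\int_{s_-}^s c\,w(c)\,dc,$$
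where $w\in C^1(T^\circ)$ is positive and $\int_T c(1-c)w<\infty$. The logistic loss has $w=1/(c(1-c))$ and the squared loss has $w=2$.

Let $C(\eta,s)=\eta L(1,s)+(1-\eta)L(0,s)$, so that $\partial_sC=(s-\eta)w(s)$. For a score $S$, let $h_c=\mathbf 1\{S>c\}$ and $\mathrm{Reg}_c(S)=\mathrm{Reg}_c(h_c)$. Tonelli's theorem gives the representation of Schervish (1989):
$$\mathcal R_L(S):=\mathbb E\,C(\eta,S)=\int_T\mathcal R_c(h_c)\,w(c)\,dc.\tag{2}$$

**Definition 1 (Convex Link).** A function $u\in C^1(T^\circ)$ is a *convex link* if $\rho=u'/w$ is positive, $c/\rho(c)$ is nondecreasing and $(1-c)/\rho(c)$ is nonincreasing.

The partial losses have derivatives $c/\rho$ and $-(1-c)/\rho$ with respect to $u$. The definition therefore says that $L$ is convex in the margin $u(s)$; compare Reid and Williamson (2010). For the logistic loss, both the logit and the identity are convex links.

### 2.3 Fairness Regularizers

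Let $\nu_a$ be the law of $S$ given $A=a$, let $G_a(c)=\nu_a((c,1])$, and let $\Delta=G_1-G_0$. A *regularizer* is any weakly lower semicontinuous map $\Omega$ from pairs of laws on $T$ to $[0,\infty]$ that vanishes when $\nu_0=\nu_1$. It may depend on $\pi_1$. The minimum $J^*$ of (1) is always attained (Lemma 9).

Let $\mathcal U\subseteq C(T)$ be a linear space containing the constants. We say that $\Omega$ *enforces* $\mathcal U$ if
$$\Omega(\nu_0,\nu_1)=0\iff \int u\,d\nu_0=\int u\,d\nu_1\ \text{ for all }u\in\mathcal U.$$
Every regularizer that vanishes only when $\nu_0=\nu_1$ enforces $C(T)$.

## 3 Fisher Consistency of Fairness Regularizers

**Definition 2 (Frontier Consistency).** A score is *efficient* if $\mathrm{Reg}_c(S)=0$ for every $c\in T^\circ$. Given $L$, a regularizer is *consistent* in a setting if, for every distribution in that setting and every $\lambda>0$, every minimizer of (1) is efficient.

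The unregularized minimizer $[\eta]$ is efficient, so consistency asks that regularization preserve this property. It does not prescribe which point of the frontier a given $\lambda$ should reach. Our proofs of necessity use only that *some* minimizer is efficient.

### 3.1 The Attribute-Blind Setting

**Theorem 3.** *Suppose $\mathcal U$ contains a nonconstant function. It is enforced by some regularizer that is consistent in the attribute-blind setting if and only if $\mathcal U=\mathrm{span}\{1,u\}$ for a convex link $u$. In that case every regularizer of the form $\Psi\big(\int u\,d(\nu_1-\nu_0)\big)$ is consistent.*

Here $\int u\,d(\nu_1-\nu_0)=\mathrm{Cov}(A,u(S))/(\pi_0\pi_1)$. The theorem classifies all integral probability metrics $\sup_{v\in\mathcal V}|\int v\,d(\nu_1-\nu_0)|$ with $\mathcal V\subseteq C(T)$: the nonzero consistent ones are the multiples of the absolute covariance with a convex link. Even matching the mean and the second moment is incompatible with consistency, however the violation is penalized.

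The failure for $\mathcal U=C(T)$, with squared loss and a hard constraint, is due to Divol and Gaucher (2024). Our proof uses their observation that the decision sets of a single score must be nested.

### 3.2 The Attribute-Aware Setting

Call a law on $T$ *regular* if it is the law of $[V]$, where $V$ has a density on $[0,1]$ bounded away from zero.

**Theorem 4.** *Let $\Omega$ be consistent in the attribute-aware setting. Let $\sigma$ be a signed measure with a bounded density and compact support in $T^\circ$. If $\nu_a$ and $\nu_a+\sigma$ are regular for $a=0,1$, then*
$$\Omega(\nu_0+\sigma,\nu_1+\sigma)=\Omega(\nu_0,\nu_1).$$
*If $\Omega$ is also weakly continuous, it is a function of $\nu_1-\nu_0$.*

The reason is that raising or lowering both acceptance rates equally leaves the gap unchanged. A regularizer that rewards such a move gives up accuracy for it. Blind consistency implies aware consistency, so the theorem applies in both settings.

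## 4 Calibration Inequality for Fairness Regularizers

**Theorem 5.** *Let $u$ be a convex link, and let the regularizer $\Omega$ satisfy one of the following.*

1. *$u\in C(T)$ and $\Omega=\Psi\big(\int u\,d(\nu_1-\nu_0)\big)$, in either setting.*
2. *$\Omega=\Psi\big(\int_T\phi(\Delta)\,du\big)$ in the attribute-aware setting, where $\Psi$ is nondecreasing and $\phi:\mathbb R\to[0,\infty)$ is convex with $\phi(0)=0$.*
3. *$\Omega=\sup_{c\in T^\circ}|\Delta(c)|$ in the attribute-aware setting.*

*Then for every distribution, $\lambda>0$, score $S$ and $\alpha\in T^\circ$,*
$$\int_T\mathrm{Reg}_c(S)\,w(c)\,dc\le J(S)-J^*,\qquad \kappa\,\mathrm{Reg}_\alpha(S)^2\le J(S)-J^*,\tag{3}$$
*where $\kappa>0$ depends only on $L$, $u$ and $\alpha$. In particular, $\Omega$ is consistent. For the logistic loss with the logit link, $T\supseteq[1/4,3/4]$ and $\alpha=1/2$, one may take $\kappa=1$.*

The choices $\phi(d)=|d|$ and $\phi(d)=2d^2$ give the $W_1$ and energy distances between the laws of the margin. In case 1, the logit link requires bounded logits, that is, $T\subset(0,1)$.

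## 5 Application to Standard Regularizers

### 5.1 Divergences, Transport Distances and Kernels

Put $q(S)=\mathbb P(A=1\mid S)$. Every $f$-divergence between $\nu_0$ and $\nu_1$ can be written as
$$\Omega_f=\mathbb E f(q(S)),$$
where $f:[0,1]\to[0,\infty]$ is convex, lower semicontinuous, finite on $(0,1)$ and zero at $\pi_1$. Subtracting the least risk of an unrestricted adversary who predicts $A$ from $S$ gives such a penalty, up to a constant. A cross-entropy adversary gives the mutual information $I(A;S)$.

**Corollary 6.** *In the attribute-aware setting:*

1. *$\Omega_f$ is consistent if and only if it is a multiple of total variation.*
2. *$W_p$ and $W_p^p$ are inconsistent for $1<p<\infty$. The distance $W_1$ is consistent whenever $L$ is convex in $s$.*

*Proof.* Write $\Omega_f=\int\psi(d\nu_0,d\nu_1)$, where $\psi$ is convex, lower semicontinuous and positively homogeneous, with $\psi(x,x)=0$. Take three disjoint compact intervals of equal length in $T^\circ$. Give the two laws the densities
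$$(x,x+d),\qquad(1,1-d),\qquad(2-x,2-x)$$
on these intervals and $(1,1)$ elsewhere in $[0,1]$, and clip to $T$. Here $|d|<1$ and $\max(0,-d)<x<2$.

If $\Omega_f$ is consistent, Theorem 4 shows that $\psi(x,x+d)$ does not depend on $x$. Homogeneity then gives $\psi(x,y)=k_+(y-x)_++k_-(x-y)_+$ for $x,y>0$. This extends to the boundary by convexity and lower semicontinuity. Hence $\Omega_f=(k_++k_-)\mathrm{TV}$. Section 7.5 proves the converse.

For part 2, the laws $\frac12(\delta_{s_-}+\delta_x)$ and $\frac12(\delta_x+\delta_{s_+})$ have a difference that does not depend on $x$. However, $W_p^p=\frac12(x-s_-)^p+\frac12(s_+-x)^p$ varies with $x$ when $p>1$. Apply Theorem 4, and Theorem 5 when $p=1$. ∎

The homogeneity step parallels the fact that total variation is the only $f$-divergence that is also an integral probability metric (Sriperumbudur et al., 2012). The same proof excludes maximal correlation, which for binary $A$ is the square root of an $f$-divergence.

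Total variation corresponds to the group-normalized $\ell_1$ adversary, which Madras et al. (2018) recommended because it bounds the gap. Among unrestricted adversaries, it gives the only nonzero penalty that preserves efficiency.

The condition of Theorem 4 is not sufficient, as the next result shows.

**Proposition 7.** *Let $\Omega$ be the squared MMD of a Gaussian kernel of any bandwidth. For every $L$ and $\alpha\in T^\circ$, there are an attribute-aware distribution and $\lambda>0$ for which every minimizer has $\mathrm{Reg}_\alpha>0$.*

### 5.2 The Price of Adversarial Debiasing

**Theorem 8.** *Let $T=[0,1]$. For every $L$, $f$, $\lambda>0$, $\pi_1$ and attribute-aware distribution, every minimizer of $\mathcal R_L+\lambda\Omega_f$ satisfies*
$$2\,\mathrm{Reg}_{1/2}(S)\le3-2\sqrt2.$$
*For the logistic loss with a cross-entropy adversary, the supremum of the left side equals $3-2\sqrt2$.*

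*Proof of sharpness.* The upper bound is proved in Section 7.7. For sharpness we use the convex-envelope method of Witsenhausen and Wyner (1975). Let $\pi_1=p<1/2$ and $\eta=\theta A$, with $1/2<\theta<1$. Let $H$ be the binary entropy. Then
$$J(S)\ge\lambda H(p)+\mathbb E\,k(q(S)),\qquad k(q)=H(\theta q)-\lambda H(q),$$
with equality exactly when $S=\theta q(S)$. Every law of $q$ with mean $p$ is realized by such a score.

The derivative $k''$ has the sign of $\lambda(1-\theta q)-\theta(1-q)$, which is affine in $q$ and positive at $1$. Thus $k$ is strictly concave on a possibly empty initial interval and strictly convex afterwards. Also $k'(1-)=+\infty$. Its convex envelope is therefore a chord from $0$ to some $q_*\in[0,1)$, followed by $k$ itself. Since
$$qk'(q)-k(q)=\log(1-\theta q)-\lambda\log(1-q),$$
any prescribed $q_*\in(0,1)$ is obtained with $\lambda=\log(1-\theta q_*)/\log(1-q_*)$.

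Every minimizer has $q\equiv p$ if $q_*\le p$, and $q\in\{0,q_*\}$ otherwise. If $\theta q_*\le1/2$, its classifier rejects everyone. If $\theta q_*>1/2$, it accepts all of group 1 and the fraction
$$g=\frac{p(1-q_*)}{(1-p)q_*}$$
of group 0. Lowering both rates by $g$ preserves the gap and reduces the error by $g(1-2p\theta)>0$.

As $\theta\to1$ and $q_*\to1/2$ with $\theta q_*>1/2$, this reduction tends to $p(1-2p)/(1-p)$. At $p=1-1/\sqrt2$ it equals $3-2\sqrt2$. ∎

For example, take $p=0.3$, $\theta=0.95$ and $q_*=0.55$, so that $\lambda\approx0.926$. Adversarial debiasing has error $26.0\%$, while the same gap is attainable with error $11.0\%$. Tuning does not repair this: on this distribution, every $\lambda>0$ gives either the constant classifier or one off the frontier.

## 6 Conclusion

The choice of regularizer decides whether penalized training stays on the optimal trade-off, even with unlimited data and exact optimization. Without the attribute, covariance with a convex link is the only moment condition compatible with consistency. With the attribute, total variation and several distances between distribution functions are also consistent, while the cross-entropy adversary is not.

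The results concern two groups, demographic parity and unrestricted scores. Theorems 3 and 4 use consistency at all thresholds, whereas Proposition 7 and Theorem 8 show failure at a single one. A necessary and sufficient condition for arbitrary attribute-aware regularizers remains open.

## References

- Bach, F. (2013). Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.*
- Chambolle, A. and Darbon, J. (2009). On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*
- Divol, V. and Gaucher, S. (2024). Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.
- Finocchiaro, J. (2023). Using property elicitation to understand the impacts of fairness regularizers. arXiv:2309.11343.
- Gaucher, S., Schreuder, N. and Chzhen, E. (2023). Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*.
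- Generali Lince, M., Divol, V., Flamary, R., Gaucher, S. and Loiseau, P. (2026). Geometry of relaxed fair regression. arXiv:2605.28233.
- Jiang, R., Pacchiano, A., Stepleton, T., Jiang, H. and Chiappa, S. (2019). Wasserstein fair classification. *UAI*.
- Lei, H., Gohari, A. and Farnia, F. (2024). On the inductive biases of demographic parity-based fair learning algorithms. *UAI*.
- Lohaus, M., Perrot, M. and von Luxburg, U. (2020). Too relaxed to be fair. *ICML*.
- Louppe, G., Kagan, M. and Cranmer, K. (2017). Learning to pivot with adversarial networks. *NeurIPS*.
- Madras, D., Creager, E., Pitassi, T. and Zemel, R. (2018). Learning adversarially fair and transferable representations. *ICML*.
- Mary, J., Calauzènes, C. and El Karoui, N. (2019). Fairness-aware learning for continuous attributes and treatments. *ICML*.
- Menon, A. and Williamson, R. (2018). The cost of fairness in binary classification. *FAT\**.
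- Prost, F. et al. (2019). Toward a better trade-off between performance and fairness with kernel-based distribution matching. Preprint.
- Reid, M. and Williamson, R. (2010). Composite binary losses. *JMLR*.
- Schervish, M. (1989). A general method for comparing probability assessors. *Ann. Statist.*
- Song, C., Yang, Y., Chang, X., Lu, X. and Liu, Y. (2026). Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.
- Sriperumbudur, B. et al. (2012). On the empirical estimation of integral probability metrics. *Electron. J. Stat.*
- Topkis, D. (1978). Minimizing a submodular function on a lattice. *Oper. Res.*
- Witsenhausen, H. and Wyner, A. (1975). A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inform. Theory*.
- Zafar, M., Valera, I., Gomez-Rodriguez, M. and Gummadi, K. (2019). Fairness constraints: a flexible approach for fair classification. *JMLR*.
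- Zeng, X., Jiang, K., Cheng, G. and Dobriban, E. (2024). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.
- Zhang, B., Lemoine, B. and Mitchell, M. (2018). Mitigating unwanted biases with adversarial learning. *AIES*.

## 7 Appendix

### 7.1 Useful Lemmas

All quantities depend on a score only through the law of $(\eta,\beta,S)$. Convergence of scores means weak convergence of these laws, and convex combinations are mixtures.

**Lemma 9.** *Fix the distribution.*

1. *The scores form a compact convex set on which $\mathcal R_L$ and $J$ are lower semicontinuous.*
2. *A limit of efficient scores is efficient.*
3. *If $\mathrm{Reg}_c(h)=0$, there is a unit vector $(p,z)$ with $p\ge0$ such that, almost surely, $h=1$ where $p(\eta-c)>z\beta$ and $h=0$ where $p(\eta-c)<z\beta$.*

*Proof.* The joint laws live on a compact set and have a fixed $(\eta,\beta)$-marginal. The function $C$ is nonnegative and lower semicontinuous, and $\nu_a$ depends continuously on the joint law. This gives part 1.

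The set of pairs $(\mathrm{MD}(h),\mathcal R_c(h))$ is compact and convex. Its lower boundary is therefore continuous in the gap, and it is 1-Lipschitz in $c$. Hence $\mathrm{Reg}_c(S)$ is right-continuous in $c$, and is continuous in $S$ whenever $\mathbb P(S=c)=0$. This gives part 2.

A supporting line at a point of the lower boundary shows that $h$ maximizes $\mathbb E[(p(\eta-c)-z\beta)h]$. This gives part 3. ∎

In the attribute-aware setting, let $F_a(x)=\mathbb P(\eta>x\mid A=a)$, and let $Q_a$ be its nonincreasing generalized inverse. Define
$$r_a(c,g)=\int_{F_a(c)}^g(c-Q_a(p))\,dp\ge0,\qquad \mathcal T(G)=\sum_a\pi_a\int_T r_a(c,G_a(c))\,w(c)\,dc.$$
Call $S$ *ordered* if every $h_c$ accepts, within each group, the individuals with the largest $\eta$, up to ties and null sets.

**Lemma 10.** *The least risk of a score with survival functions $G=(G_0,G_1)$ is $\mathcal R_L([\eta])+\mathcal T(G)$. When finite, it is attained exactly by the ordered scores. In particular, minimizers of (1) are ordered. For ordered $S$,*
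$$\mathrm{Reg}_c(S)=\max_t\int_0^t\Big(\sum_a\pi_aQ_a(G_a(c)+p)-c\Big)dp,\tag{4}$$
*where $t$ has either sign and both $G_a(c)+t$ lie in $[0,1]$.*

*Proof.* Among classifiers with acceptance rates $(g_0,g_1)$, the best are exactly those accepting the largest $\eta$ in each group. Their excess risk over $\mathbf 1\{\eta>c\}$ is $\sum_a\pi_ar_a(c,g_a)$. The quantile coupling achieves this for all $c$ at once, so the first claims follow from (2). Rates with the same gap differ by a common shift $t$, which gives (4). ∎

### 7.2 Proof of Theorem 3

Sufficiency follows from Theorem 5, with $\Psi=|\cdot|$ for the existence claim. For necessity, suppose $\Omega$ is consistent and enforces $\mathcal U$.

**Step 1: the constrained problem.** Call a compactly supported law $P$ of $(\eta,\beta)$ on $[0,1]\times\mathbb R$ with $\mathbb E\beta=0$ a *profile*. Consider
$$\min\ \mathbb E\,C(\eta,S)\quad\text{subject to}\quad\mathbb E[\beta u(S)]=0\ \text{ for all }u\in\mathcal U.\tag{5}$$

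For every profile, (5) has an efficient solution. Indeed, rescaling $\beta$ changes neither (5) nor efficiency, so we may assume $\beta\in[-1/\pi_0,1/\pi_1]$. Minimizers $S_\lambda$ of (1) satisfy $J(S_\lambda)\le\mathcal R_L(S')$ for every feasible $S'$. By Lemma 9 and lower semicontinuity of $\Omega$, a limit point as $\lambda\to\infty$ is feasible, optimal and efficient.

We also need a stability property. Suppose $P_n=(1-\epsilon_n)P+\epsilon_nP_n'$, where all these laws are profiles and $\epsilon_n(1+\mathbb E_{P_n'}|\beta|)\to0$. Then solutions for $P_n$ converge along a subsequence to a solution for $P$.

To see this, note that their restrictions to the component $P$ satisfy each constraint up to $o(1)$, so limit points are feasible. A solution for $P$, extended by a constant score in $T^\circ$ on $P_n'$, is feasible for $P_n$. Lower semicontinuity then gives optimality of the limit.

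**Step 2: the thresholds move in one direction.** For $\gamma:[0,1]\to[-\frac12,\frac12]$ with $\int\gamma=0$, define $P_\gamma$ as follows: $\beta=\pm1$ with equal probability, and $\eta$ has conditional density $1+\beta\gamma$.

Lemma 10 applies, with two equal groups indexed by $\pm$. The function $\mathcal T$ is strictly convex and the constraints are linear. All solutions of (5) therefore have the same survival functions $G_\pm$. We claim that
$$G_\pm(c)=F_\pm(c\pm v(c)),\qquad c\in T^\circ,\tag{6}$$
where either $v$ is identically $0$, $+\infty$ or $-\infty$, or $v$ is finite, has one strict sign and satisfies
$$\frac{1-c'}{1-c}\le\frac{v(c')}{v(c)}\le\frac{c'}{c}\qquad(c<c').\tag{7}$$

Take $P_n'$ uniform on $[0,1]\times[-n,n]$, $\epsilon_n=n^{-2}$ and efficient solutions for $P_n$. Pass to a subsequence along which they converge to a solution $S$ for $P_\gamma$, and along which the vectors of Lemma 9 converge for each rational $c$. Write
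$$\ell_c=p(c)(\eta-c)-z(c)\beta$$
for the limiting affine functions.

For $c<c'$, no point of the strip $(0,1)\times\mathbb R$ satisfies $\ell_c<0<\ell_{c'}$. Otherwise, for large $n$, a set of positive $P_n$-measure would have a score that is at most $c$ and above $c'$. Hence two distinct lines $\{\ell_c=0\}$ cannot meet in the strip.

If some $p(c)=0$, its line is $\beta=0$, which contains every point $(c',0)$. All the lines then coincide and have the same orientation, and we set $v\equiv\pm\infty$ accordingly.

Otherwise put $v=z/p$, and abbreviate $v(c),v(c')$ to $v,v'$. If $v\ne v'$, the lines meet at $\eta=(c'v-cv')/(v-v')$. The condition $\eta(1-\eta)\le0$ becomes
$$(c'v-cv')\big((1-c')v-(1-c)v'\big)\le0,$$
which also holds if $v=v'$. It forces $v=v'=0$, or $vv'>0$ together with (7). In particular, $v$ extends continuously to $T^\circ$.

By the portmanteau theorem, $S\ge c$ on $\{\ell_c>0\}$ and $S\le c$ on $\{\ell_c<0\}$. Thus $G_\pm(c)\le F_\pm(c\pm v(c))\le G_\pm(c-)$ for rational $c$. Taking limits from the right proves (6).

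**Step 3: there is only one constraint.** Suppose $1,u_1,u_2\in\mathcal U$ are linearly independent. Choose bounded $\gamma_1,\gamma_2$ supported in $T$, with $\int\gamma_j=0$ and $\int u_i\gamma_j=\delta_{ij}$. For small $\epsilon>0$, consider the circle
$$\Gamma=\{\epsilon(\gamma_1\cos\vartheta+\gamma_2\sin\vartheta):\vartheta\in\mathbb R\}.$$
Let $\Gamma_+$ consist of those $\gamma$ for which $G_+\le F_+$ and $G_-\ge F_-$ on $T^\circ$. Define $\Gamma_-$ by the reverse inequalities. These sets have four properties.

- They cover $\Gamma$, by Step 2.
- They are disjoint. Indeed, $G=F$ describes the score $[\eta]$, which is infeasible because $\mathbb E[\beta u_i([\eta])]=\int u_i\gamma$.
- They satisfy $\Gamma_-=-\Gamma_+$, by the symmetry $\beta\mapsto-\beta$. So both are nonempty.
- They are closed, by stability. If $\gamma_n\to\gamma$, then $P_{\gamma_n}$ is a mixture of the required form with $\epsilon_n=2\|\gamma_n-\gamma\|_\infty$.

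This contradicts connectedness of the circle. Hence $\mathcal U=\mathrm{span}\{1,u\}$.

**Step 4: $u$ or $-u$ is a convex link.** Choose $\gamma$ as in Step 2, supported in $T$, with $\int u\gamma\ne0$. Let $v_\epsilon$ be the function in (6) for $P_{\epsilon\gamma}$. It is not zero, since $[\eta]$ is infeasible.

For $P_0$ the solution is $[\eta]$, so stability gives $v_\epsilon\to0$ pointwise as $\epsilon\to0$. Fix a compact interval $I\subset T^\circ$. By (7), both the supremum norm and the Lipschitz constant of $v_\epsilon$ on $I$ tend to zero. For small $\epsilon$, (6) therefore shows that $G_+$ has slope at most $-1/4$ on $I$.

Let $\varphi\in C_c^\infty(\mathrm{int}\,I)$ satisfy $\int u\varphi'=0$. Then $(G_++t\varphi,G_-)$ is a feasible pair of survival functions for small $|t|$. Differentiating $\mathcal T$ at $t=0$ gives $\int v_\epsilon\varphi w=0$.

A linear functional that vanishes on the kernel of another is a multiple of it. Hence $v_\epsilon w=bu'$ as distributions on $\mathrm{int}\,I$, with $b\ne0$. So $u$ is $C^1$ there, and $u'/w$ has one strict sign and satisfies (7). Since $I$ is arbitrary, $u$ or $-u$ satisfies Definition 1. ∎

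### 7.3 Proof of Theorem 4

We recover $\Omega$ as the limit of a Moreau-type envelope and show that the envelope becomes constant in the direction $\sigma$.

Let $k(x)=\sigma((x,1])$. It is $M$-Lipschitz for some $M$ and vanishes outside a compact interval $I\subset T^\circ$. By regularity, for $t\in[0,1]$ there are attribute-aware distributions with $F_a^t=F_a+tk$, with densities at least some $\epsilon>0$ on $[0,1]$, under which $[\eta]$ has laws $\nu_a^t=\nu_a+t\sigma$. Define
$$E_\lambda(t)=\min_G\{\mathcal T^t(G)/\lambda+\Omega(G)\}.$$

As $\lambda\downarrow0$, $E_\lambda(t)$ increases to $\Omega(\nu^t)$. The choice $G=F^t$ gives the upper bound. If the limit is finite, the minimizers have $\mathcal T^t(G)\to0$. By Fatou's lemma their only weak limit point is $\nu^t$, and lower semicontinuity gives the lower bound.

Fix $t$, $\lambda$ and an efficient minimizer $G$. For $c\in T^\circ$, put $g=G_a(c)$ and $x_a=Q_a^t(g)$. Then
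$$r_a^t(c,g)=\max_{x\in[0,1]}\int_c^x(F_a^t(y)-g)\,dy.$$
The maximized function is $\epsilon$-strongly concave with maximizer $x_a$. It is therefore at most $r_a^t-\frac\epsilon2(x-x_a)^2$. Taking $x=c$ gives
$$(x_a-c)^2\le2r_a^t/\epsilon.\tag{8}$$

Replacing $t$ by $t+\tau$ adds to the maximized function the term
$$\tau\int_c^xk\le\tau k(c)(x-c)+|\tau|M\big[(x-x_a)^2+(x_a-c)^2\big].$$
If $|\tau|M\le\epsilon/4$, maximizing over $x$ gives
$$r_a^{t+\tau}\le r_a^t+\tau k(c)(x_a-c)+|\tau|M(x_a-c)^2+\tau^2k(c)^2/\epsilon.\tag{9}$$

If both $x_a$ lie in $(0,1)$, efficiency and (4) give $\sum_a\pi_a(x_a-c)=0$. If some $x_a\in\{0,1\}$ and $c\in I$, then $\sum_a\pi_a(x_a-c)^2$ is bounded below by a positive constant. If $c\notin I$, then $k(c)=0$. In every case,
$$\Big|k(c)\sum_a\pi_a(x_a-c)\Big|\le K\sum_a\pi_a(x_a-c)^2.$$
Here and below, $K$ denotes constants independent of $c$, $t$, $\tau$ and $\lambda$.

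Sum (9) with weights $\pi_a$, integrate against $w$, and use (8). This gives
$$\mathcal T^{t+\tau}(G)\le(1+K|\tau|)\,\mathcal T^t(G)+K\tau^2.$$
Using $G$ as a competitor at $2\lambda$ gives $\mathcal T^t(G)/(2\lambda)\le E_\lambda(t)-E_{2\lambda}(t)$. Therefore
$$E_\lambda(t+\tau)-E_\lambda(t)\le K|\tau|\big(E_\lambda(t)-E_{2\lambda}(t)\big)+K\tau^2/\lambda.$$
A constant score shows that $E_\lambda$ is bounded in $t$. Hence $E_\lambda$ is Lipschitz, and almost everywhere
$$|E_\lambda'|\le K(E_\lambda-E_{2\lambda})\le KE_\lambda.$$

If $\Omega(\nu^0)$ and $\Omega(\nu^1)$ are both infinite, they are equal. Otherwise Grönwall's inequality bounds $E_\lambda(t)$ uniformly in $\lambda$ and $t$. Then $E_\lambda-E_{2\lambda}\to0$ boundedly as $\lambda\downarrow0$. Dominated convergence gives $E_\lambda(1)-E_\lambda(0)\to0$, which is the claimed identity.

Finally, two pairs with the same difference have the forms $(\mu_0+m,\mu_1+m)$ and $(\mu_0+m',\mu_1+m')$ for nonnegative measures $\mu_0,\mu_1,m,m'$. Approximate these four measures weakly, preserving their masses, by measures with bounded densities and compact support in $T^\circ$. Mix each resulting law with a vanishing amount of the clipped uniform law. The identity applies to the approximating pairs, and it passes to the limit when $\Omega$ is continuous. ∎

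### 7.4 Proof of Theorem 5

We use the level-set method of parametric submodular minimization (Topkis, 1978; Chambolle and Darbon, 2009; Bach, 2013).

**Step 1: separable objectives.** First suppose $J=\mathcal R_L+\int\phi(\Delta)\,du$. Here $\phi$ is linear in case 1, where $\int\Delta\,du=\int u\,d(\nu_1-\nu_0)$, or is as in case 2. By (2),
$$J(S)=\int_T j_c(h_c)\,du(c),\qquad j_c(h)=\mathcal R_c(h)/\rho(c)+\phi(\mathrm{MD}(h)).$$
Up to a constant, the first term of $j_c$ is $-\mathbb E[\xi_ch]$, where
$$\xi_c=\frac{\eta-c}{\rho(c)}=\eta\,\frac{1-c}{\rho(c)}-(1-\eta)\frac{c}{\rho(c)}.$$
By Definition 1, $\xi_c$ is nonincreasing in $c$.

We show that one score minimizes $j_c$ for almost every $c$. If $\phi(d)=kd$, the minimizers $\mathbf 1\{\xi_c>k\beta\}$ are nested and define such a score.

In case 2, let $j_c(g)$ be the least value of $j_c$ at acceptance rates $g\in[0,1]^2$. The function $\phi(g_1-g_0)$ is submodular, and the risk term is a sum over groups. Together with monotonicity of $\xi_c$, this gives
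$$j_c(g\vee g')+j_{c'}(g\wedge g')\le j_c(g)+j_{c'}(g')\qquad(c\le c').$$
Thus the minimizing rates form a compact lattice whose greatest element is nonincreasing in $c$. Its right-continuous version is a pair of survival functions. The corresponding ordered score has the required property.

With $e_c=j_c-\min j_c$, it follows that
$$J(S)-J^*=\int_T e_c(h_c)\,du(c).$$
Since $e_c\ge\mathrm{Reg}_c/\rho(c)$, the first inequality in (3) holds.

**Step 2: a single threshold.** Let $h^*$ minimize $j_\alpha$. By the subdifferential sum rule, there is $k\in\partial\phi(\mathrm{MD}(h^*))$ such that $h^*$ maximizes $\mathbb E[Dh]$, where $D=\xi_\alpha-k\beta$. Hence
$$e_\alpha(h)\ge\mathbb E[D_+(1-h)]+\mathbb E[D_-h]\ge\mathrm{Reg}_\alpha(h)/\rho(\alpha).$$
Let $m_+,m_-$ be the two expectations at $h=h_\alpha$, and let $r=\mathrm{Reg}_\alpha(S)/\rho(\alpha)$. Nestedness gives $e_\alpha(h_{\alpha\pm x})\ge m_\pm$ for $x>0$.

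Definition 1 makes $\rho$ locally Lipschitz. Choose $d,b,K>0$ with $[\alpha-d,\alpha+d]\subseteq T$ such that $u'\ge b$ and $|\xi_c-\xi_\alpha|\le K|c-\alpha|$ whenever $|c-\alpha|<d$. Since $\mathrm{Reg}_\alpha\le1$, we may enlarge $K$ so that $r\le2Kd$ always. For these $c$,
$$e_c(h)\ge j_c(h)-j_c(h^*)\ge e_\alpha(h)-K|c-\alpha|.$$
It follows that
$$J(S)-J^*\ge b\int_0^d\big[(m_+-Kx)_++(m_--Kx)_+\big]dx\ge b\int_0^d(r-2Kx)_+\,dx=\frac{br^2}{4K}.$$
In the stated logistic case, $\rho=1$ and $r\le1/2$. We may then take $K=1$, $b=4$ and $d=1/4$.

**Step 3: the outer function.** Let $\Omega_0$ be the argument of $\Psi$, and let $t=\Omega_0(S)$. Let $V(t)$ be the least risk subject to $\Omega_0=t$ in case 1, or to $\Omega_0\le t$ in case 2. Then $J(S)-J^*\ge\mathcal R_L(S)-V(t)$.

By Lemma 9, $V$ is convex and lower semicontinuous, so it equals its biconjugate. Therefore
$$\mathcal R_L(S)-V(t)=\inf_k\big\{(\mathcal R_L+k\Omega_0)(S)-\min(\mathcal R_L+k\Omega_0)\big\},$$
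with $k\in\mathbb R$ in case 1 and $k>0$ in case 2. Steps 1 and 2 bound each term uniformly in $k$. If $t=\infty$, apply those steps with $\phi=0$.

In case 3, use the argument for case 2 with $\phi(x)=(|x|-\Omega(S))_+$. Then $t=0$, and $\Omega_0(S')=0$ implies $\Omega(S')\le\Omega(S)$. ∎

### 7.5 Consistency of Total Variation

We use a coupling form of the penalty, as do Generali Lince et al. (2026). Let $S$ be a minimizer. Pair one individual from each group so that their scores are maximally coupled. Then $J(S)$ is the expectation of
$$\pi_0C(\eta_0,s_0)+\pi_1C(\eta_1,s_1)+\lambda\mathbf 1\{s_0\ne s_1\}.$$
Conversely, any random pair with the correct laws of $\eta_0$ and $\eta_1$ defines a score whose objective is at most its expected cost.

Draw two independent pairs, marking the second with primes. Almost surely, no exchange of partners or change of scores lowers their total cost. Otherwise we could make the change and retain one pair by a fair coin, contradicting minimality. In particular, each pair is either *merged*, with common score $[\pi_0\eta_0+\pi_1\eta_1]$, or *split*, with different scores $[\eta_0]$ and $[\eta_1]$.

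Fix $c\in T^\circ$ and put $z=\pi_0\eta_0+\pi_1\eta_1'$. By (4), it suffices to exclude the events
$$\max(s_0,s_1')\le c<z\qquad\text{and}\qquad z<c<\min(s_0,s_1').$$
The two are symmetric, so consider the first. After relabeling the groups, assume $\eta_0>c$. The first pair must then be merged, at some $s\le c$. This implies $\eta_1<\eta_1'$.

Write $s'=s_1'$. Pair $\eta_0$ with $\eta_1'$ at the score $s\vee s'$, and give $\eta_1$ the score $s\wedge s'$. Sorting scores within a group cannot increase its loss, so the loss of group 1 does not increase. For group 0 there are two cases.

- If the second pair was merged, then $\eta_0'<\eta_0$. Give $\eta_0'$ the score $s\wedge s'$, which sorts group 0.
- If it was split, keep the score of $\eta_0'$. The score of $\eta_0$ has moved toward $\eta_0$.

In neither case does the loss or the number of split pairs increase. Raising the common score $s\vee s'\le c$ to $[z]$ now lowers the cost strictly, a contradiction. ∎

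### 7.6 Proof of Proposition 7

Let $k$ be the kernel and $\mathcal H$ its Hilbert space. Put $u_S=2\lambda\int k(\cdot,t)\,d(\nu_1-\nu_0)(t)$. Expanding the square gives
$$J(S')-J(S)=\mathbb E[C(\eta,S')+\beta u_S(S')]-\mathbb E[C(\eta,S)+\beta u_S(S)]+\frac{\|u_{S'}-u_S\|_{\mathcal H}^2}{4\lambda}.\tag{10}$$
Thus $S$ is optimal if and only if it minimizes $C(\eta,\cdot)+\beta u_S$ pointwise. For the forward direction, mix $S$ with a vanishing amount of another score.

Choose nondegenerate compact intervals $I\subset\mathrm{int}\,I'$ and $I'\subset(\alpha,s_+)$. We seek $u$ and $\delta>0$ with the following properties for both $\beta\in\{-1/\pi_0,1/\pi_1\}$.

- **(P1)** Each $x\in I$ minimizes $C(\eta,\cdot)+\beta u$ when $\eta=x+\beta u'(x)/w(x)$, and this $\eta$ lies in $[0,1]$.
- **(P2)** When $\eta=\alpha+\delta$, the infimum of $C(\eta,\cdot)+\beta u$ over $s<\alpha$ is strictly smaller than over $s\ge\alpha$.

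Property (P1) holds whenever $u$ is small in both $C(T)$ and $C^2(I')$. Indeed, on $I'$ the derivative $w(s)(s+\beta u'(s)/w(s)-\eta)$ then changes sign only at $x$. Outside $I'$, the difference $C(\eta,s)-C(\eta,x)$ is bounded away from zero.

Let $u^\circ$ be smooth, supported in $[\alpha-2\delta,\alpha-\delta]$, with range $[-\delta,\delta]$. Moving from $\eta=\alpha+\delta$ to its minimum or maximum costs $O(\delta^2)$ in loss and, for the appropriate choice, gains $|\beta|\delta$. For small $\delta$, both properties therefore hold in a $C^2(T)$ neighborhood of $u^\circ$.

That neighborhood contains a nonzero finite sum $u=\sum_jb_jk(\cdot,x_j)$ with $x_j\in I$ and $\sum_jb_j=0$, because such sums are dense. To check density, take a functional on $C^2(T)$ that annihilates them. Its convolution with the Gaussian is analytic, constant on $I$ and vanishing at infinity, hence zero. Taking Fourier transforms shows that the functional is zero.

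Set $2\lambda=\sum_j(b_j)_+$. Give group 1 conditional mass $(b_j)_+/(2\lambda)$, and group 0 conditional mass $(b_j)_-/(2\lambda)$, at the values of $\eta$ that (P1) assigns to $x_j$. The score sending these individuals to $x_j$ has $u_S=u$, so it is optimal.

Now mix into each group a fraction $\epsilon$ of individuals with $\eta=\alpha+\delta$. Restricted to the original population, any new minimizer is within $O(\epsilon)$ of optimal. By (10), its function $u_S$ tends uniformly to $u$ as $\epsilon\to0$.

For small $\epsilon$, (P2) shows that all added individuals are rejected at $\alpha$. Accepting all of them preserves the gap and lowers $\mathcal R_\alpha$ by $\epsilon\delta$. ∎

### 7.7 Proof of the Upper Bound in Theorem 8

Let $S$ be a minimizer. Null sets of score values are discarded throughout.

**Step 1: the score and the group determine $\eta$.** Let $U$ be the randomized conditional rank of $\eta$ given $(A,S)$. It is uniform and independent of $(A,S)$, and $\eta=\eta_A(S,U)$ with $\eta_a$ nondecreasing in $U$.

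Put $S'=\mathbb E[\eta\mid S,U]$. Since $\mathbb P(A=1\mid S,U)=q(S)$, Jensen's inequality gives $\Omega_f(S')\le\Omega_f(S)$. Strict propriety gives $\mathcal R_L(S')<\mathcal R_L(S)$ unless $S'=S$. Hence $S'=S$.

A sum of nondecreasing functions of $U$ is constant only if each is constant. Thus $\eta_a$ does not depend on $U$ wherever group $a$ is present, and
$$s=(1-q(s))\,\eta_0(s)+q(s)\,\eta_1(s).\tag{11}$$
Each $\eta_a$ is nondecreasing in $s$, because $S$ is ordered.

**Step 2: the gain from lowering both rates.** Let the accepted scores be $E=(1/2,1]$ or $E=[1/2,1]$, with acceptance rates $g_a>0$. Lowering both rates by $t$ reduces the error by
$$\int_0^t\sum_a\pi_a\big(1-2Q_a(g_a-p)\big)\,dp.\tag{12}$$
By (4), it suffices to bound (12). Raising both rates is the same problem for $(1-Y,1-S)$ and the reflected loss.

Let $\underline\eta_a$ be the essential infimum of $\eta$ among accepted members of group $a$. If both are at least $1/2$, then (12) is nonpositive. Otherwise relabel the groups so that $x=1-2\underline\eta_0>0$, and put $y=2\underline\eta_1-1$. The integrand in (12) is at most $\pi_0x-\pi_1y$, which we may assume is positive.

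Let $B=\{s\in E:q(s)<1,\ \eta_0(s)<1/2\}$, a set of positive probability. On $B$, (11) gives $q>0$ and
$$\frac{1-q}{q}\le\frac{2\eta_1-1}{1-2\eta_0}.\tag{13}$$

**Step 3: an exchange.** We claim that $q(s)\le q(s')$ whenever $s<s'$, $s\in E$ and $s'\in B$. If this cannot be arranged by discarding a null set, there are rationals $c$ and $r\in(0,1)$ such that both
$$B_1=\{s\in E:s\le c,\ q(s)>r\},\qquad B_2=\{s\in B:s>c,\ q(s)<r\}$$
have positive probability.

Let $m_a$ be the joint density of $(S,A=a)$ with respect to the law of $S$, and put $m^*=(1-r)m_1/r$. Then $m_0<m^*$ on $B_1$ and $m_0>m^*$ on $B_2$. Move a small amount of group-0 mass from $B_2$ to $B_1$, in proportion to $|m_0-m^*|$ on each set. The moved individuals have $\eta<1/2$, and their scores decrease while remaining at least $1/2$. The risk therefore decreases strictly.

The penalty does not increase. Subtract from $f$ a supporting line at $r$, which changes $\Omega_f$ by a constant. The integrand
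$$(m_0+m_1)\,f\big(m_1/(m_0+m_1)\big)$$
is then convex in $m_0$ and minimized at $m^*$, toward which $m_0$ has moved. This contradicts minimality and proves the claim.

**Step 4: conclusion.** By Step 3 and monotonicity of $\eta_0$, the set $B$ is an initial segment of the scores in $E$, and $(1-q)/q$ is nonincreasing on it. In particular, $\inf_B\eta_a\le\underline\eta_a$ for both groups.

Applying (13) at scores decreasing to the bottom of $B$ gives $(1-q)/q\le y/x$ throughout $B$. Hence $y>0$, and
$$\mathbb P(S\in B\mid A=0)\le t_0:=\frac{\pi_1y}{\pi_0x}.$$
For $p>t_0$, both quantiles in (12) are at least $1/2$, so the integrand is nonpositive.

Put $z=\pi_1y$. Since $x,y\le1$, we have $\pi_0x\le1-z$. Thus (12) is at most
$$t_0(\pi_0x-\pi_1y)=z\Big(1-\frac z{\pi_0x}\Big)\le\frac{z(1-2z)}{1-z}=3-2(1-z)-\frac1{1-z}\le3-2\sqrt2.\qquad∎$$
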